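# On the trajectories of the Difference-of-Convex Algorithm (DCA) and its rate of convergence without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates for the subgradient residual of the DCA require one of the two convex components to be smooth. We ask whether, without smoothness, the convex hull of the iterates must still contain a nearly critical point. We first characterize the trajectories of the DCA: they are the projections of edge paths on the lower boundary of convex polytopes. From this we derive a mean value theorem for the DCA in the plane. If the subgradients are bounded by $G$, the worst-case value of the smallest residual on the convex hull of $N$ iterates turns out to be of order $G/N$ on the line, $G/\sqrt N$ in the plane, and $G$ from dimension three on. The same trichotomy arises under the Polyak–Łojasiewicz inequality, which gives no uniform rate for Lipschitz components in dimension three. When one component is smooth, we determine the exact linear rate under this inequality in every dimension.

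## 1 Introduction

We consider the difference-of-convex (DC) problem
$$
\inf_{x\in\mathbb R^n} f(x):=f_1(x)-f_2(x), \tag{1}
$$
where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. When the infimum is finite, we denote it by $f^\star$ and put $\Delta=f(x^1)-f^\star$. The standard method for (1) is the DCA [13].

**Algorithm 1 (DCA).** Given $x^1$, for $k=1,2,\dots$:

1. Select $g_2^k\in\partial f_2(x^k)$.
2. Let $x^{k+1}$ be a minimizer of $f_1(x)-\langle g_2^k,x\rangle$.

We assume that the minimizers exist. Then $g_1^{k+1}:=g_2^k$ belongs to $\partial f_1(x^{k+1})$, and we let $g_1^1\in\partial f_1(x^1)$ be arbitrary. Abbaszadehpeivasti, de Klerk and Zamani [1] used performance estimation to bound the *residual* $g_1^k-g_2^k$, and to analyze the DCA under the Polyak–Łojasiewicz (PL) inequality.

**Theorem 1.1** ([1, Sections 3 and 5]). *Let $f$ be bounded below and let $f_i$ be $L_i$-smooth, where $L_1$ or $L_2$ is finite. Then*
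$$
\min_{1\le k\le N+1}\|g_1^k-g_2^k\|\le\sqrt{\frac{2\Delta}{(L_1^{-1}+L_2^{-1})N+L_1^{-1}}}.
$$
*If the PL inequality holds with constant $\eta$ on $\{f\le f(x^1)\}$, then*
$$
f(x^{k+1})-f^\star\le\frac{1-\eta/L_1}{1+\eta/L_2}\,\big(f(x^k)-f^\star\big). \tag{2}
$$

The residual bound was refined by Rotaru, Patrinos and Glineur [14] and by Gratton and Toint [9], again under smoothness. For two nonsmooth components, an example in [1, Section 4] has residual one at every iteration. The authors therefore turn to the decrease in the convex subproblem, which has rate $O(1/N)$; see also [16].

That quantity does not bound the residual at any point. It is therefore natural to ask whether a long run of the DCA must at least *enclose* a point with a small residual. Put
$$
s(z)=\operatorname{dist}\big(\partial f_1(z),\partial f_2(z)\big),\qquad K_N=\operatorname{co}\{x^1,\dots,x^N\}.
$$
Our main result answers this question in every dimension.

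**Theorem 1.2.** *Over all $G$-Lipschitz convex $f_1,f_2$ on $\mathbb R^n$ and all runs of the DCA, the supremum of $\min_{z\in K_N}s(z)$ is*
$$
\Theta(G/N)\ \text{ if } n=1,\qquad \Theta(G/\sqrt N)\ \text{ if } n=2,\qquad \Theta(G)\ \text{ if } n\ge3 .
$$

Thus the $O(1/\sqrt N)$ rate survives in the plane without smoothness, strong convexity or a lower bound on $f$.

Here the small residual is attained at a single point. Guarantees of Goldstein type, such as that of Kong and Lewis for DC functions [11], average subgradients from several points. Kornowski and Shamir [12] showed that approaching a single nearly stationary point is hard for general Lipschitz functions in high dimension. Low-dimensional complexity has been studied for smooth objectives; see [4].

### Outline and further contributions of this paper

Section 2 fixes notation. In Section 3 we determine which sequences the DCA can generate.

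In Section 4 we prove a planar mean value theorem and deduce Theorem 1.2. The index argument is modelled on Brouwer's work on plane translations [3] and on Franks's lemma on disc chains [8]. Those results concern homeomorphisms. Our setting is set-valued, and we also have to locate the point in the convex hull of the iterates.

Section 5 treats the PL inequality. Without smoothness we obtain the same trichotomy, and with smoothness we replace (2) by the exact rate. Exact PL rates for the gradient and proximal gradient methods are the subject of the recent preprint [7]. For short steps these methods are instances of the DCA. We claim no novelty for those instances, and have not been able to compare the proofs.

## 2 Basic Definitions and Preliminaries

We write $\mathcal F_{\mu,L}$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and use the following interpolation theorem.

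**Theorem 2.1** ([15, Theorem 4]). *Let $0\le\mu<L<\infty$. Finitely many triples $(x^i,g^i,f^i)$ are the points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if, for all $i,j$,*
$$
f^i-f^j-\langle g^j,x^i-x^j\rangle\ge\frac{\frac1L\|g^i-g^j\|^2+\mu\|x^i-x^j\|^2-\frac{2\mu}L\langle g^i-g^j,x^i-x^j\rangle}{2(1-\mu/L)}.
$$

Let $\Xi(z)=\partial f_1(z)-\partial f_2(z)$, so that $s(z)$ is the least norm in $\Xi(z)$. The map $\Xi$ is upper semicontinuous, with nonempty compact convex values. A point is *critical* if $s(z)=0$.

For a run of the DCA, put $y^0=g_1^1$ and $y^k=g_2^k$ for $k\ge1$. Thus
$$
y^{k-1}\in\partial f_1(x^k),\qquad y^k\in\partial f_2(x^k),\qquad \xi^k:=y^{k-1}-y^k\in\Xi(x^k).
$$
The decrease $f(x^k)-f(x^{k+1})$ is the sum of the nonnegative numbers
$$
\begin{aligned}
a_k&=f_1(x^k)-f_1(x^{k+1})-\langle y^k,x^k-x^{k+1}\rangle,\\
b_k&=f_2(x^{k+1})-f_2(x^k)-\langle y^k,x^{k+1}-x^k\rangle .
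\end{aligned}
$$
If $a_k=0$, then $y^k\in\partial f_1(x^k)$ and $x^k$ is critical. Likewise, if $b_k=0$, then $x^{k+1}$ is critical.

We also use Hopf's Umlaufsatz [10]: the signed exterior angles of a simple closed planar polygon, taken in $(-\pi,\pi)$, sum to $\pm2\pi$.

## 3 The trajectories of the DCA

Although the DCA uses two convex functions, each run is described by a single one. Define heights by $h^1=0$ and $h^{k+1}=h^k+\langle y^k,x^{k+1}-x^k\rangle$. Define affine functions
$$
\ell_k(z)=h^k+\langle y^k,z-x^k\rangle=h^{k+1}+\langle y^k,z-x^{k+1}\rangle ,
$$
where the second formula is used for $k=0$.

**Lemma 3.1.** *Every run of the DCA satisfies*
$$
h^l-\ell_k(x^l)\ge\sum_{m=k+1}^{l-1}a_m\quad(l>k),\qquad h^l-\ell_k(x^l)\ge\sum_{m=l}^{k-1}b_m\quad(l\le k).
$$

*Proof.* By the definitions,
$$
h^{m+1}-h^m=f_1(x^{m+1})-f_1(x^m)+a_m=f_2(x^{m+1})-f_2(x^m)-b_m .
$$
For $l>k$, sum the first identity over $k+1\le m<l$ and use $y^k\in\partial f_1(x^{k+1})$. For $l\le k$, sum the second over $l\le m<k$ and use $y^k\in\partial f_2(x^k)$. ∎

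**Theorem 3.1.** *For distinct points $x^1,\dots,x^{N+1}\in\mathbb R^n$ with $N\ge1$, the following are equivalent.*

1. *They form a run of the DCA for some convex $f_1,f_2$, and none of them is critical.*
2. *There are numbers $h^1,\dots,h^{N+1}$ and affine functions $\ell_1,\dots,\ell_N$ such that $\ell_k(x^l)\le h^l$, with equality exactly when $l\in\{k,k+1\}$.*
3. *They form a run of the DCA for some $f_1,f_2\in\mathcal F_{\mu,L}$ with $0<\mu<L<\infty$ and $f$ coercive.*

Condition 2 says that consecutive points $(x^k,h^k)$ are joined by lower edges of the polytope spanned by all these points.

*Proof.* Under condition 1, all $a_k$ and $b_k$ are positive, so Lemma 3.1 gives condition 2.

Assume condition 2, and let $y^k=\nabla\ell_k$. For $1\le k\le N$, prescribe the triples
$$
\big(x^{k+1},\,y^k,\,h^{k+1}-(k+1)\delta\big)\ \text{ for } f_1,\qquad \big(x^k,\,y^k,\,h^k+k\delta\big)\ \text{ for } f_2 .
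$$
For small $\delta>0$, all subgradient inequalities between distinct points are strict, since those that were equalities for $\delta=0$ now have slack $\delta$. Theorem 2.1 therefore provides $f_1,f_2\in\mathcal F_{\mu,L}$ for small $\mu$ and large $L$. Adding $L\operatorname{dist}(\cdot,K_{N+1})^2$ to $f_1$ makes $f$ coercive without changing the run. This gives condition 3, with $3L$ in place of $L$.

Under condition 3 both gradients are injective. Hence $\nabla f_1(x^k)\ne\nabla f_1(x^{k+1})=\nabla f_2(x^k)$ for $k\le N$, and $\nabla f_1(x^{N+1})=\nabla f_2(x^N)\neq\nabla f_2(x^{N+1})$. This gives condition 1. ∎

In particular, such a path never crosses itself, because $\ell_k-\ell_l$ separates its $k$th and $l$th segments.

Not every simple path is a trajectory. Take $\{1\}\times[-\frac32,3]$ and its rotations by $120^\circ$ and $240^\circ$, and join these three disjoint segments into a simple path. Seen from the origin, each hides part of the preceding one. Their affine functions would thus have cyclically increasing values at the origin, which is impossible. This is the obstruction in Edelsbrunner's acyclicity theorem [6].

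We need a corresponding statement for the *dual path* $y^0,y^1,\dots$. Parametrize its $k$th edge by $Y_k(\sigma)=y^{k-1}-\sigma\xi^k$ for $\sigma\in[0,1]$.

**Corollary 3.1.** *Let $k<l$, and suppose that none of $x^k,\dots,x^l$ is critical. Then*
$$
D_{kl}(\sigma,\tau):=\langle Y_k(\sigma)-Y_l(\tau),\,x^k-x^l\rangle>0\qquad\text{on }[0,1]^2,
$$
*except that $D_{k,k+1}(1,0)=0$. Consequently, the path $y^{k-1},\dots,y^l$ is simple.*

*Proof.* The function $D_{kl}$ is affine. Its values at the corners are
$$
\langle y^p-y^q,x^k-x^l\rangle=\big(h^l-\ell_p(x^l)\big)+\big(h^k-\ell_q(x^k)\big),
$$
with $p\in\{k-1,k\}$ and $q\in\{l-1,l\}$. By Lemma 3.1 both terms are nonnegative. The first is positive if $p<l-1$, and the second if $q>k$. Only the stated exception remains. Applying this to all pairs of edges shows that they meet only at the common endpoint of consecutive edges. ∎

## 4 Performance analysis of the DCA in the nonsmooth case

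The quantity $g_1^k-g_2^k$ is a residual at $x^k$. In the plane, $g_1^i-g_2^j$ still controls the residual at some point, even when $i<j$.

**Theorem 4.1.** *Let $n=2$ and $i\le j$. There are $z\in\operatorname{co}\{x^i,\dots,x^j\}$ and $\lambda\in[0,1]$ such that*
$$
\lambda\,(g_1^i-g_2^j)\in\partial f_1(z)-\partial f_2(z).
$$

In the proof we close a part of the dual path into a simple polygon. If the conclusion failed, the edge directions of this polygon would have total rotation zero.

*Proof.* Let $K=\operatorname{co}\{x^i,\dots,x^j\}$ and $v=y^{i-1}-y^j$. Suppose that
$$
\Xi(z)\cap[0,v]=\emptyset\qquad\text{for all } z\in K, \tag{3}
$$
where $[0,v]$ is the segment from $0$ to $v$. Then $K$ contains no critical point, and Corollary 3.1 applies.

*Step 1: a continuous angle.* For each $z\in K$, some vector has positive inner product with all of $\Xi(z)$. By upper semicontinuity, the same vector works near $z$. A partition of unity gives a continuous map $e:K\to\mathbb R^2\setminus\{0\}$ with $\langle e(z),\xi\rangle>0$ for all $\xi\in\Xi(z)$.

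Since $K$ is convex, $e$ has a continuous real argument. Add to it the signed angle from $e(z)$ to $\xi$, which lies in $(-\frac\pi2,\frac\pi2)$. This defines a continuous argument $\theta(z,\xi)$ of $\xi$ on the graph of $\Xi$ over $K$. Put $\theta_k=\theta(x^k,\xi^k)$.

*Step 2: the residual along a chord.* Let $i\le k<l\le j$ and $d=x^k-x^l$. For $z$ in the open segment $(x^k,x^l)$ and $\xi\in\Xi(z)$, monotonicity of $\partial f_1$ and $\partial f_2$ gives
$$
\langle y^{l-1}-y^k,d\rangle\le\langle\xi,d\rangle\le\langle y^{k-1}-y^l,d\rangle=D_{kl}(0,1). \tag{4}
$$
It also gives (4) for $\xi^k$ and $\xi^l$. Let $C_{kl}$ consist of the pairs $(z,\xi)$ with $z\in[x^k,x^l]$ and $\xi\in\Xi(z)$ satisfying (4). This set is compact and has nonempty convex fibres over a segment, so it is connected. Hence $\theta(C_{kl})$ is an interval containing $\theta_k$ and $\theta_l$.

For $l=k+1$, the left side of (4) is zero. The residuals then lie in a half-plane, and $|\theta_{k+1}-\theta_k|\le\pi$. Equality would make the dual path double back on itself. Therefore
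$$
\theta_{k+1}-\theta_k\ \text{ is the exterior angle of the dual path at } y^k. \tag{5}
$$

*Step 3: the choice of a loop.* Call $(k,\sigma;l,\tau)$ *admissible* if $i\le k\le l\le j$, if $\sigma,\tau\in[0,1]$, and if
$$
Y_k(\sigma)-Y_l(\tau)=cv\qquad\text{for some } 0<c\le\tau-\sigma .
$$
The tuple $(i,0;j,1)$ is admissible. Choose an admissible tuple with $l-k$ minimal, and put $P=Y_k(\sigma)$ and $Q=Y_l(\tau)$. If $k=l$, then $(\tau-\sigma)\xi^k=cv$, contrary to (3). So $k<l$.

We have the convex combination
$$
(\sigma,\tau)=(\tau-\sigma)(0,1)+\sigma(1,1)+(1-\tau)(0,0).
$$
With $d=x^k-x^l$, Corollary 3.1 then gives $c\langle v,d\rangle=D_{kl}(\sigma,\tau)\ge(\tau-\sigma)D_{kl}(0,1)$. Thus
$$
\langle v,d\rangle\ge D_{kl}(0,1)>0 .
$$
In particular $v\ne0$. By (4), no residual in $C_{kl}$ equals $\lambda v$ with $\lambda>1$, and (3) excludes $0\le\lambda\le1$. Hence $\theta(C_{kl})$ contains no argument of $v$. There is consequently an argument $\theta_*$ of $-v$ with
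$$
|\theta_k-\theta_*|<\pi,\qquad|\theta_l-\theta_*|<\pi. \tag{6}
$$

*Step 4: the loop is simple.* Consider the closed polygon $P,y^k,\dots,y^{l-1},Q,P$. Its first edge and its edge ending at $Q$ are nondegenerate, because $\sigma<1$ and $\tau>0$. By (6), neither of them overlaps the open segment $(P,Q)$.

Suppose that a point $S=Y_m(\kappa)$ with $k<m<l$ lies in $(P,Q)$. Then $P-S=c_1v$ and $S-Q=c_2v$, where $c_1,c_2>0$ and
$$
c_1+c_2=c\le(\kappa-\sigma)+(\tau-\kappa).
$$
So $(k,\sigma;m,\kappa)$ or $(m,\kappa;l,\tau)$ is admissible, contradicting minimality. As the dual path is simple, so is the polygon.

The edge directions of the polygon are $-\xi^k,\dots,-\xi^l,v$. By (5) and (6), its exterior angles sum to
$$
(\theta_l-\theta_k)+(\theta_*-\theta_l)+(\theta_k-\theta_*)=0 .
$$
This contradicts the Umlaufsatz. ∎

In the plane, one may therefore stop as soon as *any two* of the vectors $y^k$ are within $\epsilon$ of each other. This certifies a point of the convex hull with $s\le\epsilon$.

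**Corollary 4.1.** *Suppose that $\|y^k\|\le G$ for $0\le k\le N$. Then*
$$
\min_{z\in K_N}s(z)\le\begin{cases}2G/N,& n=1,\\[2pt] 2G/(\sqrt{N+1}-1),& n=2,\\[2pt] 2G,& n\ge3.\end{cases}
$$

*Proof.* Let $\epsilon$ be the minimum, which we may assume positive. If $n=1$, the dual path is simple and hence monotone, so $N\epsilon\le|y^0-y^N|\le2G$.

If $n=2$, Theorem 4.1 shows that the open discs of radius $\epsilon/2$ about $y^0,\dots,y^N$ are disjoint. Comparing areas gives $(N+1)(\epsilon/2)^2\le(G+\epsilon/2)^2$. The last bound follows from $\|\xi^1\|\le2G$. ∎

Theorem 4.1 also applies in $\mathbb R^n$ when $f_1$ is coercive and $f_2(x)$ depends only on the orthogonal projection $\Pi x$ onto a plane $E$. Indeed, let $\bar f_1(p)=\min\{f_1(x):\Pi x=p\}$. At a minimizer $x$ we have $\partial\bar f_1(\Pi x)=\partial f_1(x)\cap E$, so $(\Pi x^k)_{k\ge2}$ is a planar run. For $2\le i\le j$ the conclusion then holds with $\Pi z\in\operatorname{co}\{\Pi x^i,\dots,\Pi x^j\}$.

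### 4.1 Examples to prove tightness

The next result completes the proof of Theorem 1.2, after multiplying both components by a constant. Its last property is used in Section 5.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $G=CN$, $C\sqrt N$ or $C$, according as $n=1$, $n=2$ or $n\ge3$. There are continuously differentiable, $G$-Lipschitz convex functions $f_1,f_2$ on $\mathbb R^n$ and a point $x^1$ such that $x^2,\dots,x^N$ are uniquely determined, $f^\star=0$, and*
$$
s\ge\tfrac14\ \text{ and }\ \tfrac12\le f\le\tfrac32\ \text{ on }K_N,\qquad f\le24\,s^2\ \text{ on }\{f\le\tfrac32\}.
$$

*Proof.* Let $H_R(r)$ equal $r^2/2$ for $|r|\le R$ and $R|r|-R^2/2$ otherwise. We first construct convex $G$-Lipschitz functions $F_1$ and $F_2=F_1-F$ with $\|\nabla F\|\ge\frac14$ everywhere. All of them have Lipschitz gradients, so convexity can be checked on the almost everywhere defined Hessians.

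In each case $F_1(x)=\frac12x^{\mathsf T}Qx$ on a box $B$, with $Q\succ0$. As long as the recursion
$$
x^{k+1}=x^k-Q^{-1}\nabla F(x^k) \tag{7}
$$
stays in the interior of $B$, it is the unique run of the DCA.

*The line.* Take $F(t)=-t$, $F_1=H_{N+1}$ and $x^1=1$. Then $x^k=k$ for $k\le N$.

*The plane.* Let $m=\max\{2,\lceil\sqrt{N/2}\,\rceil\}$ and $R=(m+1)\pi$. Let $\beta(t)=3\cos t$ on $[0,R]$, extended by constants, and put
$$
F(u,t)=-t+H_1\big(u-\beta(t)\big),\qquad F_1(u,t)=mH_4(u)+21H_R(t).
$$
Since $\partial_tF+\beta'\partial_uF=-1$, we have $\|\nabla F\|\ge1/\sqrt{10}$. The Hessian form of $F$ at $(p,q)$ is
$$
H_1''\,(p-\beta'q)^2-H_1'\beta''q^2\le 2p^2\,\mathbf 1_{|u|\le4}+21q^2\,\mathbf 1_{|t|\le R}.
$$
So $F_2$ is convex. Both components are $O(m)$-Lipschitz.

Start at $(0,0)$. Recursion (7) reads
$$
u^{k+1}=u^k-\tfrac1mH_1'\big(u^k-\beta(t^k)\big),\qquad t^{k+1}=t^k-\tfrac1{21}\partial_tF(u^k,t^k).
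$$
The first formula gives $|u^k|\le3$ and $|u^{k+1}-u^k|\le1/m$. The right side of the second is nondecreasing in $t^k$ and positive at $t^k=0$, so $t^k\ge0$ throughout.

For $1\le j\le m+1$, let $t_j=j\pi-\pi/4$. Then $\beta(t_j)=\beta'(t_j)=(-1)^j3/\sqrt2$, and hence
$$
\partial_tF(u,t_j)=3/\sqrt2-1>0\qquad\text{whenever }(-1)^ju\le1 .
$$
By monotonicity, $t^k\le t_j<t^{k+1}$ forces $(-1)^ju^k>1$. More than $2m$ steps thus separate the first crossings of $t_j$ and $t_{j+1}$. It follows that $t^k\le t_{m+1}<R$ for all $k\le2m^2$, and in particular for $k\le N$.

*Dimension three.* Fix a $C^2$ function $\chi$ with $\chi(r)=r$ on $[-1,1]$, with $0\le\chi'\le1$, and with $\chi'=0$ outside $[-2,2]$. Let $\alpha(t)=\cos\pi t$ on $[0,N+1]$, extended by constants. Put
$$
\begin{aligned}
F(u,w,t)&=u+\alpha(t)\,\chi\big(w-\alpha(t)\chi(u)\big)-At,\\
F_1(u,w,t)&=A\big(H_4(u)+H_4(w)+H_{N+1}(t)\big).
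\end{aligned}
$$
The Hessian of $F$ is bounded independently of $A$ and $N$. Its rows for $u$, $w$ and $t$ vanish when $|u|>4$, $|w|>4$ and $|t|>N+1$, respectively. Hence $\frac12F_1-F$ is convex for a suitable absolute constant $A\ge2$. Moreover,
$$
\partial_uF+\alpha(t)\chi'(u)\,\partial_wF=1,\qquad\text{so}\qquad\|(\partial_uF,\partial_wF)\|\ge1/\sqrt2 .
$$

For $|w|\le1$ and integers $1\le k\le N$, we have $\nabla F(0,w,k)=(0,(-1)^k,-A)$. Starting at $(0,0,1)$, recursion (7) gives $x^k=(0,w^k,k)$, where $w^k$ alternates between $0$ and $1/A$.

Now use $Nt$ as the third coordinate. The DCA commutes with this linear change of variables, and the lower bound on the gradient is unaffected. The partial derivatives of $F_1$ and $F_2$ in $t$ were $O(N)$, so both components become $O(1)$-Lipschitz. For $n>3$, add $H_1(\|x'\|)$ to both components, where $x'$ collects the remaining coordinates, and start at $x'=0$.

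*Truncation.* In each case, replace $F_i(x)$ by $F_i(Mx)/M$ with $M$ large, and rescale the run accordingly. The gradient bounds are unchanged. After adding a constant to $F_1$, we may assume that $1<F\le2$ on $K_N$. Define
$$
f_1=\max_{0\le\lambda\le1}\big\{\lambda F_1+(1-\lambda)F_2-\tfrac12\lambda^2\big\},\qquad f_2=F_2 .
$$
These functions are convex and $G$-Lipschitz. Their difference is $f=H_1(\max\{F,0\})$, so they are continuously differentiable. Near $K_N$ we have $f_1=F_1-\frac12$, so the run is unchanged.

Since $\|\nabla F\|\ge\frac14$, the function $F$ is unbounded below, and $f^\star=0$. Where $0\le F\le1$, we have $s\ge F/4$ and $f=F^2/2\le8s^2$. Where $1\le F\le2$, we have $s\ge\frac14$ and $\frac12\le f\le\frac32\le24s^2$. ∎

Restricting the three-dimensional example to $u=0$ gives a planar run with $s(x^k)\ge1$ for all $k\le N$, and with $G$ independent of $N$. So the convex hull in Corollary 4.1 cannot be replaced by the set of iterates when $n=2$.

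### 4.2 Convergence rates for the iterates

Under strong convexity, the point in Theorem 4.1 can be taken close to an iterate.

**Corollary 4.2.** *Let $n=2$, let $0<\Delta<\infty$, and let $f_i$ be $\mu_i$-strongly convex with $\mu=\mu_1+\mu_2>0$. Given $\epsilon,\delta,G>0$, put*
$$
m=\big\lceil(1+2G/\epsilon)^2\big\rceil,\qquad N=m\left\lceil\frac{2m\Delta}{\mu\delta^2}\right\rceil .
$$
*If $\|y^k\|\le G$ for $k\le N$, then one of $x^1,\dots,x^N$ is within $\delta$ of a point $z$ with $s(z)\le\epsilon$.*

*Proof.* Split the first $N$ steps into blocks of length $m$. In some block, $f$ decreases by at most $\mu\delta^2/(2m)$. Since $a_k+b_k\ge\frac\mu2\|x^{k+1}-x^k\|^2$, the Cauchy–Schwarz inequality bounds the length of this block by $\delta$. Apply Corollary 4.1 to the block. ∎

No bound depending only on these parameters exists for $n=3$. To see this, add $\frac12\operatorname{dist}(\cdot,B)^2$ to both components of the example, with $B$ the rescaled box. This changes neither $f$, nor $s$, nor the run. Because $F_2-\frac12F_1$ is convex, both components become $1$-strongly convex for large $M$. Yet $s\ge\frac18$ on $\{F\ge\frac12\}$, and this set contains every point within $1/(4G)$ of $K_N$.

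## 5 Convergence of the DCA under the Polyak–Łojasiewicz inequality

We say that the PL inequality holds on $X$ with constant $\eta>0$ if
$$
f(z)-f^\star\le\frac{s(z)^2}{2\eta}\qquad\text{for all } z\in X. \tag{8}
$$
When one component is continuously differentiable, this is the definition in [1].

**Corollary 5.1.** *If $\|y^k\|\le G$ for $k\le N$ and (8) holds on $K_N$, then*
$$
\min_{z\in K_N}f(z)-f^\star\le\frac{2G^2}{\eta}\cdot\begin{cases}N^{-2},&n=1,\\ (\sqrt{N+1}-1)^{-2},&n=2,\\ 1,&n\ge3.\end{cases}
$$
*All three bounds are attained up to absolute constants, even with $G$-Lipschitz components and with (8) valid on a sublevel set containing $K_N$.*

*Proof.* Combine (8) with Corollary 4.1. For tightness, use Theorem 4.2, where $\eta=1/48$. ∎

In particular, smoothness in (2) cannot be replaced by Lipschitz continuity. In $\mathbb R^3$, with $G$ and $\eta$ fixed and $\frac12\le\Delta\le\frac32$, a third of the initial gap can remain after any prescribed number of iterations.

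Points other than the iterates also help in the smooth case. The proof of (2) uses (8) only at $x^k$ and $x^{k+1}$. Using it on balls around them gives the exact rate. The penalization argument below is standard in the theory of error bounds; see [2].

**Theorem 5.1.** *Let $n$ be arbitrary and let $f_i$ be $L_i$-smooth, where $L_1$ or $L_2$ is finite. Suppose that (8) holds on $\{f\le f(x^1)\}$, and put $L=\min\{L_1,L_2+\eta\}$. Then*
$$
f(x^{N+1})-f^\star\le(1-\eta/L)^{2N}\Delta .
$$
*For all $L_1\ge\eta$ and all $L_2$, there is an instance with equality for every $N$.*

*Proof.* Put $\rho=\sqrt{2(f-f^\star)/\eta}$, so that (8) reads $s\ge\eta\rho$. It suffices to treat one step, and we may assume that $\rho(x^{k+1})>0$.

Fix $0<\gamma<1$. A point $z$ with $\rho(z)>0$ and $f(z)\le f(x^1)$ cannot be a local extremum of the sum of $\rho$ and a $\gamma$-Lipschitz function. Otherwise Clarke's Fermat, sum and chain rules [5, Section 2.3] would give $s(z)\le\gamma\eta\rho(z)$.

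Suppose first that $L_1<\infty$, and let $r=\|\xi^k\|/L_1\ge\eta\rho(x^k)/L_1$. Theorem 2.1 gives $a_k\ge L_1r^2/2$. On the closed ball of radius $r$ about $x^{k+1}$, smoothness of $f_1$ and convexity of $f_2$ therefore give
$$
f(z)\le f(x^k)-a_k+\tfrac{L_1}2\|z-x^{k+1}\|^2\le f(x^k).
$$
A maximizer of $\rho(z)-\gamma\|z-x^{k+1}\|$ on this ball has $\rho(z)>0$, so it lies on the boundary. Hence $\rho(x^k)\ge\rho(x^{k+1})+\gamma r$. Letting $\gamma\uparrow1$ yields
$$
\rho(x^{k+1})\le(1-\eta/L_1)\,\rho(x^k).
$$

Suppose next that $L_2<\infty$, and let $r=\|\xi^{k+1}\|/L_2\ge\eta\rho(x^{k+1})/L_2$. Now $b_k\ge L_2r^2/2$, so on the closed ball of radius $r$ about $x^k$,
$$
f(z)\ge f(x^{k+1})+b_k-\tfrac{L_2}2\|z-x^k\|^2\ge f(x^{k+1}).
$$
A minimizer of $\rho(z)+\gamma\|z-x^k\|$ on this ball has $0<\rho(z)\le\rho(x^k)$, so it too lies on the boundary. Again $\rho(x^k)\ge\rho(x^{k+1})+\gamma r$, and thus
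$$
\rho(x^{k+1})\le(1+\eta/L_2)^{-1}\rho(x^k).
$$

The smaller of the two factors is $1-\eta/L$. Equality holds for $f_1(x)=Lx^2/2$ and $f_2(x)=(L-\eta)x^2/2$. ∎

The factor in (2) is the product of $1-\eta/L_1$ and $(1+\eta/L_2)^{-1}$, whereas the exact factor is the square of the smaller one. When only one component is smooth, the guaranteed number of iterations is halved.

## 6 Conclusion

Every run of the DCA lies on the graph of a single convex function that is affine along each step. In the plane, this forces a nearly critical point into the convex hull of the iterates at the rate $G/\sqrt N$. In dimension three there is no such rate.

We leave two questions open. The first is the best constant in the planar case of Corollary 4.1. The second is whether the planar rate in Corollary 5.1 also holds for the last iterate.
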